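# The Value of Feedback Signaling in Repeated Non-atomic Games with Slowly Adapting Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a repeated non-atomic routing game with finitely many routes, an i.i.d. state from a finite set, and arbitrary continuous latencies. Finite Bayesian games without private types are a special case. A planner knows the game, sends private recommendations, observes afterwards how they were followed, and makes no payments. The participating agents have sublinear aggregate regret for not obeying, and the round-to-round change in their aggregate response vanishes on average. The other agents respond continuously to a forecast. We determine exactly the long-run average cost that the planner can guarantee. It is the cost of the best obedient lottery over signals inside the worst *lock-in*, a pattern of play that no recommendation makes it profitable to leave. An explicit greedy policy attains this value, and under full participation it does not use the prior. In particular, suppose each route is strictly best at all flows in some state, however rare. Then the agents become obedient on average and the planner secures the optimal value of information design, regardless of equilibrium multiplicity.

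## I. Introduction

A navigation service that knows the state of a network can use this knowledge to influence traffic. Information design describes the possibilities through the *obedience constraint*: following a recommendation must be optimal, provided that everybody else follows theirs [2]–[4]. The proviso matters, because agents may never start following recommendations, or may drift to another equilibrium.

Zhu and Savla [1] asked whether this static constraint yields lasting obedience when the game is repeated. In their model, compliance is governed by a single rating that aggregates the regret of all participating agents. They established convergence of the flows under a fixed obedient signal, for parallel links with non-decreasing polynomial latencies. Fixed signals also achieve full implementation in games with a strictly convex potential [5]. Beyond such games, for example when public transit has economies of scale, every fixed information structure may admit an equilibrium far worse than the best obedient outcome [6], [7].

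We keep two features of the model in [1]: aggregate regret is controlled, and aggregate behavior changes slowly. The second feature lets the planner forecast how recommendations will be followed, and choose them in feedback. We ask what the planner can then guarantee in a general game.

Several lines of work are related. No-regret learners can be steered to an optimal equilibrium if recommendations are combined with payments that vanish on average [8], [9]. For a single learner, signals achieve the persuasion value under regularity conditions [10], but then there is no coordination problem. Closest in spirit is [11], where dynamic public information selects the best equilibrium of a binary-action supermodular game. That result concerns forward-looking agents with switching frictions and a fixed state. Our analysis draws on dual reduction [12] and on Lagrangian methods, as discussed in Appendices A and B.

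Our main result is an exact formula for the average cost that can be guaranteed without payments, for every game with continuous latencies. It assumes the two features above, and that the planner knows the game and observes past responses. The formula identifies a single obstruction, which we call a lock-in, and it has four consequences.

- A given signal can be enforced in time average if and only if it is obedient and belongs to every lock-in.
- If each route is strictly best at all flows in some state, the optimal obedient value is guaranteed. The usual assumption that the designer selects the equilibrium then follows from learning.
- With full participation and one state, the value is that of the worst Wardrop equilibrium.
- With full participation, two or more states and generic Lipschitz latencies, it is the value of the best Bayes correlated equilibrium inside the worst curb set [13].

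Section II describes the model and the policy, Section III states the results, and Section IV gives an example. Section V concludes. The proofs of the results in Section III are in the Appendix.

We use the following notation. Flows are row vectors, latencies are column vectors, and vector inequalities hold entrywise. The norm $\|\cdot\|$ is the maximum absolute row sum, $[r]^+=\max(r,0)$, and $\triangle(Z)$ is the set of probability measures on $Z$. By the *strong law* we mean that averages of martingale differences $d_k$ vanish almost surely when $\sum_k E[d_k^2]/k^2<\infty$.

## II. Model

### A. Non-atomic Game with Partial Signaling

The participating agents (P-agents) form finitely many populations. Population $p$ has mass $\nu_p>0$ and a finite route set $A_p$. Let $A$ be the disjoint union of these sets, and let
$$X=\Big\{x\in\mathbb R^A_{\ge0}:\ \sum_{a\in A_p}x_a=\nu_p\ \text{ for all }p\Big\}.$$
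The non-participating agents (B-agents) induce a flow $y$ in a compact Euclidean set $Y$. *Full participation* means that $Y$ is a single point.

The state $\omega$ lies in a finite set $\Omega$ and has a prior $\mu_0$ with full support. The route latencies are $\ell_\omega(x,y)\in\mathbb R^A$, and the planner's cost is $g_\omega(x,y)\in\mathbb R$.

**Assumption 1.** The functions $\ell_\omega$ and $g_\omega$ are continuous.

A *signal* is $\pi=(\pi_\omega)_\omega\in\Pi:=X^\Omega$, where $\pi_{\omega,a}$ is the mass that is recommended route $a$ in state $\omega$. A *response* is a row-stochastic $A\times A$ matrix $\sigma$, block diagonal with respect to the populations. Its entry $\sigma_{ab}$ is the fraction of agents who take $b$ when recommended $a$. Let $\mathcal S$ be the set of responses. A signal and a response induce the flow profile $\pi\sigma:=(\pi_\omega\sigma)_\omega\in\Pi$.

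**Remark 1.** Two special cases are of particular interest.

1. In a *congestion network*, routes are sets of links, and $Y$ is a convex compact set of link flows. The latency of a route is the sum of continuous, strictly increasing link latencies $\tau_{\omega,e}(\phi_e)$, where $\phi$ is the total link flow. The cost $g_\omega$ depends only on $\phi$.
2. A *finite Bayesian game*, with a state observed only by the planner, has full participation and one unit population per player. Then $x$ is a mixed action profile, $\ell_{\omega,a}(x)$ is the expected cost of action $a$ against it, and $g_\omega$ is multilinear.

### B. Repeated Game Setting

In round $k$, the planner chooses a signal $\pi(k)$ and the P-agents choose a response $\sigma(k)$. Both choices may be random and may depend arbitrarily on the past. The B-agents induce a flow $y(k)$, described below. Then $\omega(k)\sim\mu_0$ is drawn independently of everything so far. The outcome is
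$$x(k)=\pi_{\omega(k)}(k)\sigma(k),\qquad \ell(k)=\ell_{\omega(k)}(x(k),y(k)),\qquad g(k)=g_{\omega(k)}(x(k),y(k)).$$
At the end of the round, $\omega(k)$, $\pi(k)$, $\sigma(k)$ and $\ell(k)$ are reported.

#### 1) Route choice model for P-agents

The aggregate regret for not obeying in round $k$ is
$$\rho(k)=\pi_{\omega(k)}(k)\,(\sigma(k)-I)\,\ell(k).$$
The responses are *$\varepsilon$-admissible* if, almost surely,
$$\limsup_{k\to\infty}\frac1k\sum_{t\le k}\rho(t)\le\varepsilon,\qquad \limsup_{k\to\infty}\frac1k\sum_{t\le k}\|\sigma(t+1)-\sigma(t)\|\le\varepsilon. \tag{1}$$
They are *admissible* if they are $0$-admissible. Both conditions concern aggregates only, and the planner need not know how any agent learns.

The responses have *no swap regret* if, for all $a\in A$ and $S\in\mathcal S$, almost surely
$$\sum_{t\le k}\pi_{\omega(t),a}(t)\,\sigma_a(t)(I-S)\ell(t)\le o(k), \tag{2}$$
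where $\sigma_a$ is row $a$ of $\sigma$. This implies the first condition in (1) with $\varepsilon=0$: let $S$ send every route in the population of $a$ to $a$, and sum over $a$.

The rating model of [1] is the following rule. Fix $P\in\mathcal S$, let $u(k)=\pi_{\omega(k)}(k)(I-P)\ell(k)$, and let $m_{\max}>0$ bound $|m(1)|$ and all possible values of $|u(k)|$. Then
$$m(k+1)=m(k)+\eta_k\big(u(k)-m(k)\big),\qquad \sigma(k)=I+\frac{[m(k)]^+}{m_{\max}}(P-I). \tag{3}$$
The case $\eta_k=1/(k+1)$ is analyzed in [1], and the discounted case $\eta_k\equiv\eta$ is simulated there.

#### 2) Route choice model for B-agents

As in [1], the B-agents know the signal and forecast the response by exponential smoothing:
$$\hat\sigma(k+1)=\hat\sigma(k)+\beta\big(\sigma(k)-\hat\sigma(k)\big),\qquad \hat\sigma(1)\in\mathcal S,\quad \beta\in(0,1]. \tag{4}$$
Their flow is $y(k)=\bar y(\pi(k)\hat\sigma(k))$ for a fixed map $\bar y:\Pi\to Y$.

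**Assumption 2.** The map $\bar y$ is continuous.

Assumptions 1 and 2 are in force throughout. In a congestion network, we take $\bar y(f)$ to be the Bayesian Wardrop response to $f$. This is the minimizer over $Y$ of $\sum_\omega\mu_0(\omega)\sum_e\int_0^{\phi_{\omega,e}}\tau_{\omega,e}(s)\,ds$. It is unique by strict convexity, and hence continuous in $f$.

#### 3) Feedback policy for the planner

For $f,\pi\in\Pi$ and $\sigma\in\mathcal S$, define
$$c_\omega(f)=\ell_\omega(f_\omega,\bar y(f)),\qquad J_\omega(f)=g_\omega(f_\omega,\bar y(f)),\qquad r_\omega(\sigma,\pi)=\pi_\omega(\sigma-I)c_\omega(\pi\sigma).$$
Let $J$ and $r$ be the expectations of $J_\omega$ and $r_\omega$ under $\mu_0$. Writing $\langle f,c\rangle=\sum_\omega\mu_0(\omega)f_\omega c_\omega$, we have $r(\sigma,\pi)=\langle\pi(\sigma-I),c(\pi\sigma)\rangle$.

The policy uses the forecast (4) and a scalar variable $z$, with $z(1)=0$:
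$$\begin{aligned}
\pi(k)&\in\arg\min_{\pi\in\Pi}\ \big\{J(\pi\hat\sigma(k))-W(k)\,r(\hat\sigma(k),\pi)\big\},\\
W(k)&=\Big(\frac{k}{z(k)+\sqrt k}\Big)^{1/2},\qquad z(k+1)=\big[z(k)+r_{\omega(k)}(\hat\sigma(k),\pi(k))\big]^+ .
\end{aligned}\tag{5}$$
Ties are broken measurably. The planner thus trades its own cost against making disobedience regrettable.

**Remark 2.**

1. Under full participation, the minimization separates across states. On observing $\omega$, the planner recommends a minimizer over $x\in X$ of $g_\omega(x\hat\sigma)-W\,x(\hat\sigma-I)\ell_\omega(x\hat\sigma)$. The prior is not used, and no equilibrium is computed.
2. A navigation service can measure $\sigma(k)$ by comparing recommended and chosen routes. To make every row measurable, it can mix $\pi(k)$ with a fixed positive signal, with weight $1/k$. This changes the realized quantities by $o(1)$ and does not affect the proofs. In a finite game, observing $\sigma(k)$ corresponds to the full-feedback setting of [8].

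## III. Convergence Analysis and Discussion

A lottery $\lambda\in\triangle(\Pi)$ over signals is *obedient* if
$$\int\langle f(S-I),c(f)\rangle\,d\lambda(f)\ge0\qquad\text{for all }S\in\mathcal S. \tag{6}$$
A signal is obedient if its point mass is. In a congestion network, this is the condition in [1]. Under full participation, obedient lotteries induce exactly the Bayes correlated equilibria [2], [4].

**Definition 1.** A response $Q\in\mathcal S$ is a *lock-in* if $Q^2=Q$ and
$$Q\,c_\omega(f)\le c_\omega(f)\qquad\text{for all }\omega\in\Omega\text{ and }f\in\Pi Q:=\{\pi Q:\pi\in\Pi\}. \tag{7}$$

When all agents respond according to $Q$, doing so is at least as good as obeying, whatever the signal and the state. The identity is always a lock-in. Define
$$v(Q)=\min\Big\{\int J\,d\lambda:\ \lambda\text{ obedient},\ \lambda(\Pi Q)=1\Big\},\qquad V=\sup_{Q\text{ lock-in}}v(Q).$$
The feasible set is compact, and Appendix D shows that it is nonempty. The number $J^*:=v(I)\le V$ is the optimal value of information design when the planner also selects the equilibrium. Under partial participation, $J^*$ is the optimum when the B-agents see which signal was drawn. It is at most the cost of any obedient signal.

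We first record that the rating model is covered.

**Proposition 1.** Under every policy, the responses (3) are admissible if $\eta_k=1/(k+1)$. They are $(4+2m_{\max})\eta$-admissible if $\eta_k\equiv\eta\in(0,1]$.

Next, every lock-in limits what the planner can achieve.

**Proposition 2.** For every lock-in $Q$, there is a rule for the P-agents with the following property. Under every policy, the responses are admissible and have no swap regret, and almost surely
$$\liminf_{k\to\infty}\frac1k\sum_{t\le k}g(t)\ge v(Q).$$

The performance of (5) is governed by
$$F(W)=\max_{\sigma\in\mathcal S}\min_{\pi\in\Pi}\big\{J(\pi\sigma)-W\,r(\sigma,\pi)\big\},\qquad F_\infty=\limsup_{W\to\infty}F(W).$$
Taking $\sigma=I$ gives $F\ge\min J$. For any $\sigma$, there is a stationary signal $\pi=\pi\sigma$, and it has $r(\sigma,\pi)=0$. Hence $F\le\max J$, and $F_\infty$ is finite.

**Proposition 3.** There is a function $\psi$, depending only on the game and $\beta$, with $\lim_{\varepsilon\to0}\psi(\varepsilon)=\psi(0)=0$, such that the following holds. If the planner uses (5) and the responses are $\varepsilon$-admissible, then almost surely
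$$\limsup_{k\to\infty}\frac1k\sum_{t\le k}g(t)\le F_\infty+\psi(\varepsilon).$$

The next lemma closes the gap between these two bounds.

**Lemma 1.** Let $W_n\to\infty$, $\gamma_n\to\gamma\in\mathbb R$ and $\sigma_n\in\mathcal S$ satisfy
$$J(\pi\sigma_n)-W_n\,r(\sigma_n,\pi)\ge\gamma_n\qquad\text{for all }\pi\in\Pi\text{ and all }n. \tag{8}$$
Then there is a lock-in $Q$ with $v(Q)\ge\gamma$. If $W_n\|\sigma_n-I\|\to\infty$, it can be chosen with $Q\ne I$.

This leads to the main result.

**Theorem 1.** Under Assumptions 1 and 2, $V=\max_Q v(Q)$ is exactly the average cost that the planner can guarantee against admissible responses. More precisely:

1. If the planner uses (5) and the responses are $\varepsilon$-admissible, then almost surely
$$\limsup_{k\to\infty}\frac1k\sum_{t\le k}g(t)\le V+\psi(\varepsilon),$$
where $\psi$ is as in Proposition 3.
2. There is a rule for the P-agents that, under every policy, is admissible, has no swap regret, and yields almost surely
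$$\liminf_{k\to\infty}\frac1k\sum_{t\le k}g(t)\ge V.$$

In particular, requiring no swap regret of the agents does not improve the planner's guarantee. Theorem 1 also answers the time-average form of the question in [1] when feedback is allowed.

**Corollary 1.** Let $\pi^*\in\Pi$. The following are equivalent.

1. There is a policy under which all admissible responses satisfy $\frac1k\sum_{t\le k}\|x(t)-\pi^*_{\omega(t)}\|\to0$ almost surely.
2. The signal $\pi^*$ is obedient, and $\pi^*Q=\pi^*$ for every lock-in $Q$.

We now evaluate $V$ in four cases. For a set $U\subseteq A$ that meets every $A_p$, let $X_U$ be the set of flows supported on $U$. Under full participation, $U$ is a *curb set* if it contains every best route of every population under every belief in $\triangle(\Omega\times X_U)$. This is the notion of [13], with correlated beliefs that include the state.

**Theorem 2.**

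(a) Suppose that $I$ is the only lock-in. This holds if each route is, in some state, strictly best in its population at all flows. Then $V=J^*$. Under (5), admissible responses satisfy
$$\frac1k\sum_{t\le k}\|\sigma(t)-I\|\to0\qquad\text{almost surely}.$$
If, in addition, $\ell_\omega$, $g_\omega$ and $\bar y$ are Lipschitz, one can take $\psi(\varepsilon)=O(\sqrt\varepsilon)$ as $\varepsilon\to0$.

(b) In a congestion network, with full or partial participation, $V=J^*$.

(c) With full participation and $|\Omega|=1$, $V$ is the largest cost of a Wardrop equilibrium.

(d) Suppose that participation is full, $|\Omega|\ge2$, and the latencies are Lipschitz. Add a constant $\alpha_{\omega,a}$ to each $\ell_{\omega,a}$. For Lebesgue almost every $\alpha$,
$$V=\max_{U\text{ curb}}\ \min\Big\{\int J\,d\lambda:\ \lambda\text{ obedient},\ \lambda(X_U^\Omega)=1\Big\}.$$

**Remark 3.**

1. Suppose that $V=J^*$, the planner uses (5), and the responses are admissible with no swap regret. The last step of Appendix D then shows that, almost surely, every limit point of the empirical distribution of $\pi(k)\sigma(k)$ is obedient. By Theorem 1, it is an optimal obedient lottery.
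2. The value in (b) is to be expected from [1], [5]. The new point in that case is that (5) attains it without solving the design problem of [3].

## IV. An Example

A unit population with full participation chooses between car (route 1) and transit (route 2). If the transit share is $s$, the transit latency is $4-3s$. The car latency is $2$ in the normal state $\omega_0$. It is $5$ in an incident state $\omega_1$, which has probability $\xi\in(0,1)$. The planner's cost is the mean latency:
$$g_{\omega_0}=2+2s-3s^2,\qquad g_{\omega_1}=5-s-3s^2.$$
Both functions attain their minimum value $1$ at $s=1$.

*Feedback guarantees cost $1$.* Transit is strictly best in $\omega_1$, so every lock-in has $Q_{22}=1$. The signal that always recommends transit therefore belongs to every lock-in. It is obedient, so $V=1$. To see how the policy escapes from the all-car equilibrium, suppose everybody is forecast to drive. Then (5) recommends transit only during incidents, and ignoring it accumulates regret at rate $\xi$.

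*No fixed lottery guarantees less than $2-6\xi$.* We use a potential argument in the manner of [14]. Let
$$\Phi_{\omega_0}(s)=2s-\tfrac32s^2\ge \tfrac s2,\qquad \Phi_{\omega_1}(s)=-s-\tfrac32s^2\ge-\tfrac52,$$
so that $\Phi_\omega'=\ell_{\omega,2}-\ell_{\omega,1}$. Given a lottery $\lambda$, let $\sigma$ minimize $E[\Phi_\omega(s)]$, where $\pi\sim\lambda$, $\omega\sim\mu_0$ and $s=(\pi_\omega\sigma)_2$. The first-order condition in the direction $I-\sigma$ gives $\int r(\sigma,\pi)\,d\lambda\le0$. Hence the constant response $\sigma$ is admissible when signals are drawn i.i.d. from $\lambda$.

Always driving has potential zero, so $(1-\xi)E[s\mid\omega_0]\le5\xi$. Since $g_{\omega_0}\ge2-s$ and $g_{\omega_1}\ge1$, the expected cost is at least $2-6\xi$.

*Slow adaptation and private information are both needed.* Against an arbitrary policy, the agents can apply the same construction in each round to the conditional law of $\pi(k)$. By the strong law, they satisfy the first condition in (1) with $\varepsilon=0$, and the long-run cost is at least $2-6\xi$. If the incident state is removed, Theorem 2(c) gives $V=2$. Thus an arbitrarily rare incident halves the cost that the planner can guarantee.

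## V. Conclusion

We determined what recommendations alone can guarantee when aggregate regret is sublinear and aggregate behavior changes slowly. Lock-ins are the only obstruction to the optimal obedient value, and one greedy policy attains the best guarantee in every game of the model.

The guarantees concern time averages. The policy requires the latency functions and past responses, and its one-round minimization need not be convex. Natural next steps are to estimate responses from sampled actions, to learn the latencies, and to treat non-participating agents who follow general learning rules.

## Appendix

### A. Connection to Dual Reduction

Stationary distributions of deviation matrices are used in [15] to prove that correlated equilibria exist. In [12], they become the actions of a reduced game. The rows of a lock-in play a similar role here.

The additional difficulty in Lemma 1 is that the multipliers $W_n(\sigma_n-I)$ may diverge at several different rates, while the latencies are evaluated at flows that depend on $\sigma_n$. We treat all the rates at once through resolvents, a tool from singularly perturbed Markov chains [16]. Informally, the divergent part of the multipliers produces the lock-in, and the bounded part certifies the cost inside it.

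### B. Connection to Lagrangian Methods

If $\hat\sigma=I+L/W$ with $L$ bounded and $W$ large, the objective in (5) is close to $J(\pi)-\langle\pi L,c(\pi)\rangle$. This is the Lagrangian of the design problem, with multipliers $L_{ab}=W\hat\sigma_{ab}$ for $a\neq b$.

In [17], optimal equilibria are computed by simulating a learner that chooses such multipliers. Here they are supplied by the actual disobedience of the population. The variable $z$ resembles the virtual queues of [18], although our gain decreases as the queue grows.

### C. Proof of Proposition 1

We have $|m(k)|\le m_{\max}$ for all $k$, so $\|\sigma(k+1)-\sigma(k)\|\le4\eta_k$. Also, $m_{\max}\rho(k)=-[m(k)]^+u(k)$.

Let $D_k=([m(k)]^+)^2$. The function $([m]^+)^2$ has a $2$-Lipschitz derivative, so
$$D_{k+1}\le(1-2\eta_k)D_k+2\eta_k[m(k)]^+u(k)+4\eta_k^2m_{\max}^2 .$$
Rearranging gives
$$m_{\max}\rho(k)\le\frac{(1-2\eta_k)D_k-D_{k+1}}{2\eta_k}+2\eta_km_{\max}^2 .$$
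In both cases $1/\eta_k-1/\eta_{k-1}\le2$. On summing, every $D_k$ with $k\ge2$ therefore has a nonpositive coefficient. Hence
$$\sum_{t\le k}\rho(t)\le \frac{m_{\max}}{2\eta_1}+2m_{\max}\sum_{t\le k}\eta_t,$$
which proves both claims. ∎

### D. Proof of Proposition 2

*The rule.* For each recommendation, we run the algorithm of [19] on the latencies $Q\ell(t)$. Fix $a\in A_p$, and restrict vectors and matrices to $A_p$. Let $w(t)=\pi_{\omega(t),a}(t)\,Q\ell(t)$. For a suitable constant $\eta>0$, define a positive stochastic matrix $M(k)$ and its stationary distribution $q(k)$ recursively by
$$M_{bb'}(k)\ \propto\ \exp\Big(-\eta k^{-1/2}\sum_{t<k}q_b(t)w_{b'}(t)\Big).$$
Set $\sigma_a(k)=q(k)Q$. Then $f(k):=\pi(k)\sigma(k)$ lies in $\Pi Q$.

*Slow adaptation.* We argue as in [20]. Each exponent changes by $O(k^{-1/2})$ between rounds $k$ and $k+1$. Each entry of $M(k)$ therefore changes by a factor $e^{O(k^{-1/2})}$. By the Markov chain tree theorem [21], $q_b(k)$ is proportional to a sum of products of $|A_p|-1$ entries of $M(k)$. Hence $\|\sigma(k+1)-\sigma(k)\|=O(k^{-1/2})$.

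By (4), $\sigma(k)-\hat\sigma(k)\to0$. Uniform continuity then gives
$$\ell(k)-c_{\omega(k)}(f(k))\to0,\qquad g(k)-J_{\omega(k)}(f(k))\to0. \tag{9}$$

*Regret.* Exponential weights with learning rate of order $k^{-1/2}$ has regret $O(\sqrt k)$ on every bounded loss sequence [22, Section 2.3]. Apply this to row $b$ of $M$, with losses $q_b(t)w(t)$. Summing over $b$ and using $q(t)M(t)=q(t)$ gives
$$\sum_{t\le k}q(t)(I-S')w(t)\le O(\sqrt k)$$
for every stochastic matrix $S'$. By (7) and (9), $Q\ell(t)\le\ell(t)+o(1)$. For $S\in\mathcal S$, it follows that
$$\pi_{\omega(t),a}(t)\,\sigma_a(t)(I-S)\ell(t)\le q(t)(I-QS)w(t)+o(1).$$
Taking $S'=QS$ proves (2). Together with slow adaptation, this gives admissibility.

*Limit points.* This step needs (9) only in time average. Let $\lambda_k$ be the empirical distribution of $f(1),\dots,f(k)$. Sum (2) over $a$, and apply (9) and the strong law. Almost surely, for each of the finitely many extreme points $S$ of $\mathcal S$,
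$$\int\langle f(S-I),c(f)\rangle\,d\lambda_k\ge-o(1),\qquad \frac1k\sum_{t\le k}g(t)=\int J\,d\lambda_k+o(1).$$
Every weak limit point of $\lambda_k$ is thus obedient and supported on $\Pi Q$. Such limit points exist along every subsequence, by compactness. Hence the feasible set defining $v(Q)$ is nonempty, and the lower bound follows. ∎

### E. Proof of Proposition 3

All statements below hold almost surely. Let $C>0$ bound $|J_\omega|$ and $|r_\omega|$, and put
$$\hat g(k)=J_{\omega(k)}(\pi(k)\hat\sigma(k)),\qquad \hat\rho(k)=r_{\omega(k)}(\hat\sigma(k),\pi(k)).$$

*Forecast error.* The error $e(k)=\sigma(k)-\hat\sigma(k)$ satisfies
$$e(k+1)=(1-\beta)e(k)+\sigma(k+1)-\sigma(k).$$
Hence $\limsup_k\frac1k\sum_{t\le k}\|e(t)\|\le\varepsilon/\beta$.

By uniform continuity, there is a continuous, concave, non-decreasing function $h$ with $h(0)=0$ such that
$$|g(k)-\hat g(k)|+|\rho(k)-\hat\rho(k)|\le h(\|e(k)\|).$$
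It can be taken linear in the Lipschitz case. Let $\varepsilon'=\varepsilon+h(\varepsilon/\beta)$. Jensen's inequality gives
$$\limsup_k\frac1k\sum_{t\le k}|g(t)-\hat g(t)|\le\varepsilon',\qquad \limsup_k\frac1k\sum_{t\le k}\hat\rho(t)\le\varepsilon'. \tag{10}$$

*The greedy step.* Condition on everything before $\omega(t)$ is drawn. The mean of $\hat g(t)-W(t)\hat\rho(t)$ is then the minimum in (5), which is at most $F(W(t))$. Since $W(t)\le t^{1/4}$, the strong law applies and gives
$$\sum_{t\le k}\hat g(t)\le\sum_{t\le k}F(W(t))+\sum_{t\le k}W(t)\hat\rho(t)+o(k). \tag{11}$$

*Weighted regret.* Let $\Psi_t(z)=2\sqrt{t(z+\sqrt t)}$ for $z\ge0$. Then
$$\Psi_t'(z(t))=W(t),\qquad |\Psi_t''|\le \tfrac12t^{-1/4},\qquad 0\le\Psi_t\le\Psi_{t+1}.$$
Write $z(t+1)-z(t)=\hat\rho(t)+d(t)$, where $0\le d(t)\le C$. Since $|z(t+1)-z(t)|\le C$, Taylor's formula gives
$$W(t)\big(\hat\rho(t)+d(t)\big)\le\Psi_t(z(t+1))-\Psi_t(z(t))+\tfrac14C^2t^{-1/4}.$$
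Summing over $t$ yields
$$\sum_{t\le k}W(t)\hat\rho(t)+\sum_{t\le k}W(t)d(t)\le2\sqrt{k\,z(k+1)}+O(k^{3/4}). \tag{12}$$

*Growth of $z$.* By (11) and $F\le C$, the first sum in (12) is at least $-2Ck-o(k)$. Since $z(k+1)\le Ck$, the second sum is $O(k)$.

If $d(t)>0$, then $z(t)<C$, and so $W(t)\ge t^{1/4}/\sqrt{1+C}$. Thus $\sum_{t\le k}t^{1/4}d(t)=O(k)$, which implies $\sum_{t\le k}d(t)=o(k)$. As $z(k+1)=\sum_{t\le k}(\hat\rho(t)+d(t))$, it follows from (10) that $\limsup_kz(k)/k\le\varepsilon'$.

*Conclusion.* If $\varepsilon=0$, then $\varepsilon'=0$ and $W(k)\to\infty$, and (10)–(12) give the bound $F_\infty$. If $\varepsilon>0$, then $W(k)\ge(2\varepsilon')^{-1/2}$ for large $k$. The same inequalities give the claim with
$$\psi(\varepsilon)=\varepsilon'+2\sqrt{\varepsilon'}+\sup_{W\ge(2\varepsilon')^{-1/2}}F(W)-F_\infty, \tag{13}$$
which tends to zero with $\varepsilon$. ∎

### F. Proof of Lemma 1

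*Resolvents.* Let $L_n=W_n(\sigma_n-I)$. For $\delta\in\{1,\frac12,\frac13,\dots\}$, define
$$R_{n,\delta}=(I-\delta L_n)^{-1}=\frac1{1+\delta W_n}\sum_{i\ge0}\Big(\frac{\delta W_n}{1+\delta W_n}\Big)^i\sigma_n^i\ \in\mathcal S.$$
These matrices satisfy
$$R_{n,\delta}L_n=\frac{R_{n,\delta}-I}{\delta},\qquad R_{n,\delta}\,\sigma_n=R_{n,\delta}+\frac{R_{n,\delta}-I}{\delta W_n}.$$
Pass to a subsequence along which $R_{n,\delta}\to R_\delta\in\mathcal S$ for every $\delta$. Apply (8) to the signal $\pi R_{n,\delta}$, and let $n\to\infty$. This gives
$$J(\pi R_\delta)-\frac1\delta\big\langle\pi(R_\delta-I),c(\pi R_\delta)\big\rangle\ge\gamma\qquad\text{for all }\pi\text{ and }\delta. \tag{14}$$
The resolvent identity also passes to the limit:
$$\delta R_\delta-\delta'R_{\delta'}=(\delta-\delta')R_\delta R_{\delta'}=(\delta-\delta')R_{\delta'}R_\delta. \tag{15}$$

*The matrix $Q$.* Let $Q\in\mathcal S$ be a limit point of $R_{\delta'}$ as $\delta'\to0$. By (15), $R_\delta=R_\delta Q=QR_\delta$ for every $\delta$, and hence $Q^2=Q$.

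Fix $\delta'$ with $R_{\delta'}$ so close to $Q$ that $N=R_{\delta'}+I-Q$ is invertible. Using (15) again,
$$(R_\delta-Q)N=R_\delta R_{\delta'}-R_{\delta'}=\frac{\delta}{\delta'}R_\delta(R_{\delta'}-I).$$
Therefore
$$\|R_\delta-Q\|=O(\delta). \tag{16}$$
If $Q=I$, then $R_{\delta'}=N$ is invertible, so $I-\delta'L_n=R_{n,\delta'}^{-1}$ is bounded along the subsequence. Thus $\|L_n\|\to\infty$ implies $Q\neq I$.

*$Q$ is a lock-in.* Multiplying (14) by $\delta$ and letting $\delta\to0$ gives
$$\langle\pi(Q-I),c(\pi Q)\rangle\le0\qquad\text{for all }\pi\in\Pi. \tag{17}$$
Take a signal $\pi$ with positive entries, let $f=\pi Q$, and fix $\omega$ and $a$. Let $e_a$ be the unit row vector of route $a$. Define $\pi'$ to equal $f$ in all states other than $\omega$, and
$$\pi'_\omega=f_\omega+\pi_{\omega,a}\,e_a(I-Q).$$
The population masses are unchanged, and $f_\omega\ge\pi_{\omega,a}e_aQ$. Hence $\pi'\in\Pi$. Moreover, $\pi'Q=f$. Applied to $\pi'$, inequality (17) reads
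$$\mu_0(\omega)\,\pi_{\omega,a}\,e_a(Q-I)c_\omega(f)\le0.$$
This proves (7) on a dense subset of $\Pi Q$, and hence on all of $\Pi Q$ by continuity.

*The value of $Q$.* For $f\in\Pi Q$ we have $fQ=f$. By (16), $f(R_\delta-I)=f(R_\delta-Q)=O(\delta)$. By (14) and the uniform continuity of $J$ and $c$,
$$J(f)\ge\gamma+\frac1\delta\big\langle f(R_\delta-I),c(f)\big\rangle-o(1)$$
as $\delta\to0$, uniformly on $\Pi Q$. Integrate against any obedient $\lambda$ supported on $\Pi Q$. By (6) with $S=R_\delta$, the middle term has a nonnegative integral. Letting $\delta\to0$ gives $\int J\,d\lambda\ge\gamma$. ∎

### G. Proof of Theorem 1 and Corollary 1

Choose $W_n\to\infty$ with $F(W_n)\to F_\infty$, and let $\sigma_n$ attain the maximum defining $F(W_n)$. Lemma 1 gives a lock-in $Q^*$ with $v(Q^*)\ge F_\infty$.

Conversely, let $Q$ be any lock-in, and run (5) against the rule of Proposition 2. Propositions 2 and 3 together give $v(Q)\le F_\infty$. Hence $V=v(Q^*)=F_\infty$. Part 1 of the theorem is now Proposition 3, and part 2 is Proposition 2 applied to $Q^*$.

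For the corollary, take $g_\omega(x,y)=\|x-\pi^*_\omega\|$. By Theorem 1, a policy as required exists if and only if $V=0$. Since $J\ge0$ vanishes only at $\pi^*$, we have $v(Q)=0$ if and only if $\pi^*$ is obedient and lies in $\Pi Q$. The last condition is equivalent to $\pi^*Q=\pi^*$. ∎

### H. Proof of Theorem 2

**(a)** If route $a$ is strictly best at all flows in some state, then row $a$ of (7) forces $Q_{aa}=1$. This proves the sufficient condition. The equality $V=J^*$ is immediate.

We claim that there is $\kappa>0$ with
$$\max_\pi r(\sigma,\pi)\ge\kappa\|\sigma-I\|\qquad\text{for all }\sigma\in\mathcal S. \tag{18}$$
Otherwise, there are $\sigma_n\ne I$ with $\max_\pi r(\sigma_n,\pi)\le\|\sigma_n-I\|/n$. Then (8) holds with $W_n=n/\|\sigma_n-I\|$ and $\gamma_n=\min J-1$. Lemma 1 gives a lock-in different from $I$, a contradiction.

Let $C$ be as in Appendix E. By (5) and (18),
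$$r(\hat\sigma(k),\pi(k))\ge\kappa\|\hat\sigma(k)-I\|-2C/W(k).$$
For admissible responses, $W(k)\to\infty$. By (10) and the strong law, the averages of the left side have a nonpositive limit superior. The averages of $\|\hat\sigma(k)-I\|$ therefore vanish. The same holds for the forecast error, and hence for $\|\sigma(k)-I\|$.

In the Lipschitz case, fix $\sigma$ and let $d=\|\sigma-I\|$. Average over an optimal obedient lottery, and use (6) with $S=\sigma$. For a constant $C_1$, this gives
$$\min_\pi\big\{J(\pi\sigma)-Wr(\sigma,\pi)\big\}\le J^*+C_1d+C_1Wd^2.$$
By (18), the same minimum is at most $C-\kappa Wd$. Use the first bound when $d\le2C/(\kappa W)$. Otherwise, the second bound is at most $-C\le J^*$. Thus $F(W)\le J^*+O(1/W)$. Since $F_\infty=J^*$ and $\varepsilon'=O(\varepsilon)$, (13) gives $\psi(\varepsilon)=O(\sqrt\varepsilon)$.

**(b)** For $f,f'\in\Pi$, let $\phi,\phi'$ be the total link flows, including those of the B-agents. Let $\tau,\tau'$ be the corresponding link latencies. Adding the optimality conditions for $\bar y(f)$ and $\bar y(f')$ gives
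$$\sum_\omega\mu_0(\omega)\big(\bar y(f')-\bar y(f)\big)(\tau'_\omega-\tau_\omega)\le0.$$
Consequently,
$$\langle f'-f,c(f')-c(f)\rangle\ge\sum_\omega\mu_0(\omega)(\phi'_\omega-\phi_\omega)(\tau'_\omega-\tau_\omega), \tag{19}$$
and the right side is positive unless $\phi'=\phi$.

Let $Q$ be a lock-in and $\lambda$ an optimal obedient lottery. By (7) and (6),
$$\int\langle fQ-f,c(fQ)\rangle\,d\lambda\le0\le\int\langle fQ-f,c(f)\rangle\,d\lambda.$$
By (19), $fQ$ and $f$ have the same total link flows for $\lambda$-almost every $f$. They therefore have the same latencies and cost. For $S\in\mathcal S$, condition (6) applied to $QS$, followed by (7), gives
$$\int\langle fQS,c(fQ)\rangle\,d\lambda\ge\int\langle f,c(fQ)\rangle\,d\lambda\ge\int\langle fQ,c(fQ)\rangle\,d\lambda.$$
The image of $\lambda$ under $f\mapsto fQ$ is thus obedient, is supported on $\Pi Q$, and has cost $J^*$.

**(c)** Let $x^*$ be a Wardrop equilibrium. Let every row of $Q$ in population $p$ be the restriction of $x^*/\nu_p$ to $A_p$. Then $Q$ is a lock-in with $XQ=\{x^*\}$, so $V\ge J(x^*)$.

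Conversely, let $Q$ be any lock-in. A variational inequality with a continuous map on a compact convex set has a solution. So there is $x^*\in XQ$ with $(x'-x^*)c(x^*)\ge0$ for all $x'\in XQ$. For every $x\in X$,
$$xc(x^*)\ge xQc(x^*)\ge x^*c(x^*).$$
Hence $x^*$ is a Wardrop equilibrium. It is obedient, so $v(Q)\le J(x^*)$.

**(d)** Let $Q$ be a lock-in, viewed as a Markov chain. Since $Q^2=Q$, every row is a stationary distribution. On a recurrent class $G$, all rows equal one distribution $q_G$ with support $G$.

Choose a recurrent class $G_p$ in each population, and let $x=\sum_p\nu_pq_{G_p}$, so that $xQ=x$. By (7), no route in $G_p$ has a latency at $x$ below the $q_{G_p}$-average. The latencies at $x$ are therefore constant on each $G_p$, in every state.

Suppose that $m=\sum_p(|G_p|-1)\ge1$. These equalities express $|\Omega|m$ linearly independent differences of the entries of $\alpha$ as a Lipschitz function of $x$. The point $x$ ranges over a face of dimension $m<|\Omega|m$, so this confines $\alpha$ to a null set. There are finitely many choices of $(G_p)_p$. Hence, for almost every $\alpha$, all recurrent classes of all lock-ins are singletons. Then $XQ=X_U$, where $U$ is the set of recurrent routes.

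For a set $U$ that meets every population, and $a\in A_p\setminus U$, let
$$\Gamma(U,a)=\min_{q\in\triangle(U\cap A_p)}\ \max_{\omega\in\Omega,\ x\in X_U}\big(q\,\ell_\omega(x)-\ell_{\omega,a}(x)\big),$$
where $\ell$ includes the constants $\alpha$. By (7), $X_U$ is the range of a lock-in if and only if $\Gamma(U,a)\le0$ for all $a\notin U$. By the minimax theorem, $U$ is a curb set if and only if $\Gamma(U,a)<0$ for all $a\notin U$.

Raising $\alpha_{\omega,a}$ by the same amount in every state lowers $\Gamma(U,a)$ by that amount. So, for almost every $\alpha$, none of the finitely many numbers $\Gamma(U,a)$ is zero. The sets $\Pi Q$ are then exactly the sets $X_U^\Omega$ with $U$ curb, and the formula for $V$ follows. ∎
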